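# The Price of Misspecification under Covariate Shift: Minimax Rates with an Unknown Density Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning under covariate shift is hard when the density ratio is unknown. On a domain of $k$ points, Ben-David and Urner showed that order $\sqrt k$ examples are needed even when some hypothesis is perfect on the target, and that unlabeled target data can then replace most labels. We determine what happens when the best hypothesis has positive target error $\mathrm{opt}$. For finite classes, we obtain the minimax excess risk up to universal constants. The rate is joint in $\mathrm{opt}$, $k$, the class size, the bound on the ratio, and the numbers of labeled source, unlabeled source and unlabeled target examples. We also find the cost of every approximation factor $\alpha\ge2$. For a fixed class size and ratio bound, error $\alpha\cdot\mathrm{opt}+\varepsilon$ requires a sample of exact order $\varepsilon^{-1}\{\sqrt k+k/(\alpha\log(e+\sqrt k/\alpha))\}$. Additional target data affect the second term only through its logarithm, whereas unlabeled source data can pay for all of it. The results on approximation factors extend to unbounded density ratios with arbitrary tails.

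## 1. Introduction

Covariate shift occurs when training and test covariates have different distributions while the conditional distribution of the label stays the same. If the model is misspecified, the best predictor depends on the covariate distribution, and the usual remedy is to weight the loss by the density ratio [5, 12]. The ratio is seldom known. In this paper, we determine how much data it takes to do without it, as a function of the amount of misspecification.

Let $P$ and $Q$ be unknown source and target distributions on $k$ points, with $Q\le BP$. The points may stand for categories or for the cells of a partition. The learner receives $N$ source points, of which $n$ are labeled, and $m$ unlabeled target points. It competes with the smallest target error, $\mathrm{opt}$, in a class $\mathcal H$. No hypothesis is assumed to perform well on the source.

The basic hardness theorem for this problem is due to Ben-David and Urner [2]. Order $\sqrt k$ examples are necessary even if $B=2$, $\mathcal H$ consists of the two constant functions, and $\mathrm{opt}=0$. For a realizable target, they also gave a learner whose labeled sample size is governed by the complexity of $\mathcal H$, provided that the target sample is roughly linear in the number of cells. Without realizability, one can learn the labels cell by cell, as nearest neighbor methods do [3], or estimate the weights by counting [6]. Both approaches need a source sample at least linear in $k$. Other guarantees assume a hypothesis that is good on both domains [1], a relation between the two excess risks [8], or a ratio in a class of moderate complexity [7].

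Realizability plays a large role here. Suppose that half of the points have each label, $P$ is uniform, and $Q$ is uniform on one half. A point that appears in both samples reveals the correct constant, and such a point turns up after about $\sqrt k$ draws. Now flip the labels on a small fraction $\nu$ of each half, multiply the source mass of those points by $(1-\nu)/\nu$, and renormalize. Then $Q\le4P$ and $\mathrm{opt}=\nu$, but a coincidence between the samples shows either label with the same probability.

The existing results therefore leave three questions open. How does the sample complexity grow with $\mathrm{opt}$? Does it help to ask only for error $\alpha\cdot\mathrm{opt}+\varepsilon$? Which kind of data has to pay for the growth?

We answer all three up to universal constants. For example, let $B$ and $|\mathcal H|$ be fixed and let $n=N=m$. The minimax excess risk over tasks with $\mathrm{opt}\le\nu$ is then of order
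$$
\min\left\{1,\ \frac{\sqrt k}{n}+\sqrt{\frac\nu n}+\min\left(\frac{k}{n\Lambda},\sqrt{\frac{\nu k}{n\Lambda}}\right)\right\},\qquad \Lambda=\log\big(e+\min\{k,\nu n\}\big).
$$
Thus $k^{0.9}$ examples cannot guarantee a small target error even when $\mathrm{opt}$ is of order $k^{-0.1}\log k$.

The closest result in form is that of Canonne, Jain, Kamath and Li [4]. They determined, up to a logarithmic factor, how the cost of distribution testing grows from $\sqrt k$ to $k/\log k$ with the tolerance. The scale $k/\log k$ also arises for treatment effects with discrete covariates, where Zeng et al. [18] proved a lower bound and Tan and Syrgkanis [13] gave a matching estimator. Ma et al. [10] used Chebyshev polynomials for the related problem of off-policy evaluation. These three papers concern the worst-case additive error for a single functional, and their bounds have no counterpart of $\nu$ or $\alpha$.

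Our contributions are twofold. Firstly, we construct a weighted empirical risk minimizer that satisfies an oracle inequality with leading constant $1$, or with any prescribed leading constant $\alpha\ge2$. Secondly, we prove matching lower bounds for all learners, including the exact logarithmic factor. These bounds show that misspecification must be paid for with source covariates, which need not be labeled.

Section 2 describes the setting. Section 3 presents the estimator and its error bounds. Section 4 gives the minimax rates, and Section 5 treats unbounded ratios. Section 6 concludes. All proofs are in the Appendix.

## 2. Preliminaries

We write $f\lesssim g$ if $f\le Cg$ for a universal constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$.

### 2.1. Covariate shift on a finite domain

Let $|\mathcal X|=k$. A *task* consists of distributions $P=(p_x)$ and $Q=(q_x)$ on $\mathcal X$ and a conditional law of $Y\in\{-1,1\}$ given $X$, shared by both domains. The density ratio is $r(x)=q_x/p_x\in[0,\infty]$, with $0/0=0$. For $h:\mathcal X\to\{-1,1\}$, put
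$$
\ell_h(x)=\mathbb P(Y\ne h(x)\mid X=x),\qquad R(h)=\sum_xq_x\ell_h(x),\qquad \mathrm{opt}=\min_{h\in\mathcal H}R(h).
$$
We assume that $|\mathcal H|\le2^d$ for an integer $d\ge1$.

A learner observes $N$ independent draws from $P$, the labels of the first $n$ of them, and $m$ independent draws from $Q$. Here $1\le n\le N$ and $m\ge1$. The learner may be randomized and may output any classifier $\hat h$. The model of [2] is the case $N=n$.

### 2.2. Minimax criteria

**Definition 2.1.** For $B\ge2$, $\nu\in[0,1]$ and $\alpha\ge1$, let
$$
\mathcal E(\nu)=\max_{\mathcal H}\inf_{\hat h}\sup_{r\le B,\ \mathrm{opt}\le\nu}\{\mathbb ER(\hat h)-\mathrm{opt}\},\qquad
\mathcal A(\alpha)=\max_{\mathcal H}\inf_{\hat h}\sup_{r\le B}\{\mathbb ER(\hat h)-\alpha\cdot\mathrm{opt}\}.
$$
The maxima are over classes with $|\mathcal H|\le2^d$, and the suprema are over tasks.

The rates will be expressed through
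$$
\rho_1=\frac{Bd}{n},\qquad \rho_2=\sqrt{\frac{Bkd}{nm}},\qquad \rho=\rho_1+\rho_2,\qquad a=\frac{Bk}{N},
$$
and the increasing functions
$$
\Lambda(t)=\log(e+t/\rho),\qquad \Phi(t)=t/\Lambda(t).
$$

### 2.3. Poisson sampling

Fix real numbers $N_0\in[n,N]$, $m_1\in(0,m/8]$ and $m_2\in[0,m/8]$. Draw independent Poisson variables with means $n/2$, $(N_0-n)/2$, $m_1$ and $m_2$. Take that many labeled source examples, further source covariates, and points in two disjoint target batches, respectively. Unused labeled examples may serve as covariates.

Since $\mathbb P(\mathrm{Poi}(t/2)>t)\le e^{-t/6}$, the data run out with probability at most $2e^{-n/6}+e^{-m/6}\lesssim\rho_1+d/m$. In that case we output an arbitrary element of $\mathcal H$. All our upper bounds absorb this term, so we analyze the estimator as if the data never ran out. The observations at different points of $\mathcal X$ are then independent.

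## 3. Learning with an unknown density ratio: error analysis

### 3.1. The estimator

Form a *pool* from all the selected source points and the second target batch. At a point $x$, define three counts:

- $T_x$, the number of pool points;
- $M_x$, the number of points of the first target batch;
- $S_x(h)$, the number of labeled examples that $h$ misclassifies.

Put $\pi=n/N_0$ and
$$
\lambda_x=\frac{N_0p_x}{2},\qquad u_x=\lambda_x+m_2q_x,\qquad \mu_x=m_1q_x,\qquad \theta_x(h)=\frac{\pi\lambda_x\ell_h(x)}{u_x}.
$$
Then $T_x\sim\mathrm{Poi}(u_x)$ and $M_x\sim\mathrm{Poi}(\mu_x)$ are independent. Given both, $S_x(h)\sim\mathrm{Bin}(T_x,\theta_x(h))$.

For a tuning parameter $L\ge1$, consider the entire function
$$
\varphi(u)=\frac{\sin^2\sqrt{3Lu}}{3Lu},\qquad\text{for which}\qquad \varphi^{(t)}(0)=\frac{2(-12L)^t\,t!}{(2t+2)!}.
$$
Our estimator is
$$
\hat h\in\mathop{\mathrm{argmin}}_{h\in\mathcal H}Z(h),\qquad Z(h)=\frac1{\pi m_1}\sum_{x:\,T_x\ge1}\frac{M_x}{T_x}\big\{1-\varphi^{(T_x)}(0)\big\}S_x(h).\tag{1}
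$$
A negative weight amounts to a flipped label, so (1) is one weighted empirical risk minimization.

Adding target points to the pool makes $M_x/T_x$ a count version of the relative density ratio of Yamada et al. [17]. The factor in braces corrects for points that the pool misses. It is a linear correction of the kind used to estimate unseen species [11, 15]. Our choice of $\varphi$ satisfies $0\le\varphi(u)\le1/(1+Lu)$ on the whole half-line. This gives the following two-sided comparison with the target risk.

**Lemma 3.1.** Let $\tilde R(h)=\mathbb EZ(h)$ and $\beta\ge1+2Bm_2/N_0$. For every task and every $h$,
$$
0\le\tilde R(h)\le R(h)\le\beta\tilde R(h)+Q(r>B)+\frac{2Bk}{\beta LN_0}.
$$

The proof splits the target risk at a level of the density ratio, as in the risk transfer bounds of Xu, Yu and Huang [16, Lemma 4.1]. The lemma offers a trade: accepting a multiplicative error $\beta$ divides the additive error by $\beta$.

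### 3.2. Oracle inequalities

**Theorem 3.2.** Let $B\ge2$ and $|\mathcal H|\le2^d$. There is a universal constant $C$ for which the following hold.

(i) For each $\alpha\ge2$, the parameters in (1) can be chosen so that every task, with no condition on $r$, satisfies
$$
\mathbb ER(\hat h)\le\alpha\cdot\mathrm{opt}+Q(r>B)+C\left\{\Phi(a/\alpha)+\rho+\frac dm\right\}.
$$

(ii) The parameters can be chosen so that every task with $r\le B$ satisfies
$$
\mathbb ER(\hat h)\le\mathrm{opt}+C\left\{\Phi(a)+\rho+\frac dm+\sqrt{\mathrm{opt}\cdot\Big(\rho_1+\frac dm\Big)}\right\}.
$$

The parameters depend only on $(k,d,B,n,N,m)$ and, in (i), on $\alpha$.

Increasing $L$ reduces the bias by a factor $L$ and inflates the stochastic error by $e^{O(L)}$. The logarithm in $\Phi$ comes from balancing these two effects.

## 4. Minimax rates under misspecification

We first give the family of hard tasks behind the terms that depend on $k$.

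**Proposition 4.1.** Assume that $B\ge2$ and $k\ge2d$. There are universal constants $c_0,C_0>0$ and a class $\mathcal H$ of size $2^d$ with the following property. Let $0<w\le c_0$, and suppose that either

(a) $w\le c_0\min\{\rho,Bk/n\}$, or

(b) $w\le c_0a/\Lambda(w)$.

Then, for every learner, there is a task with deterministic labels such that
$$
r\le B,\qquad Q(r>2)\le w,\qquad \mathbb ER(\hat h)\ge w/40.
$$
This task has $\mathrm{opt}=0$ in case (a), and $\mathrm{opt}\le C_0w^2\Lambda(w)/a$ in case (b).

The construction hides the target support among points with opposite labels, as in [2]. It also uses moment matching for Poisson mixtures [9, 14, 15], with the change of measure of [14]. Here the matching is very unbalanced. A small target mass of mislabeled points cancels the evidence from all the others, which is why $\mathrm{opt}$ is quadratic in $w$.

**Theorem 4.2.** Assume that

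(i) $B\ge2$ and $k\ge2d$;

(ii) $n\le B\max\{k,m\}$.

Then, for every $\nu\in[0,1]$, with $\Lambda_\nu=\Lambda(\min\{a,\sqrt{\nu a}\})$,
$$
\mathcal E(\nu)\asymp\min\left\{1,\ \frac{Bd}n+\sqrt{\frac{\nu Bd}{n}}+\sqrt{\frac{Bkd}{nm}}+\min\left(\frac{Bk}{N\Lambda_\nu},\sqrt{\frac{\nu Bk}{N\Lambda_\nu}}\right)\right\}.
$$

The first two terms would be present even if $P$ and $Q$ were known. The third is the cost of finding labeled points in the target sample. The last is the price of misspecification, and it depends on $n$ and $m$ only through $\Lambda_\nu$.

Assumption (ii) holds whenever $m\ge n$. It also holds whenever the labeled sample is too small to learn the labels point by point.

**Theorem 4.3.** Under the assumptions of Theorem 4.2, for every $\alpha\ge2$,
$$
\mathcal A(\alpha)\asymp\min\{1,\ \rho+\Phi(a/\alpha)\}.
$$

In both theorems the upper bound is attained by a classifier in $\mathcal H$, while the lower bound holds for arbitrary learners.

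**Corollary 4.4.** Under the same assumptions, let $\alpha\ge2$ and let $\varepsilon$ be smaller than a universal constant.

(i) Put $D=Bd+\sqrt{Bkd}$. The smallest common value of $n=N=m$ for which $\mathcal A(\alpha)\le\varepsilon$ is of order
$$
\frac1\varepsilon\left\{D+\frac{Bk}{\alpha\log(e+Bk/(\alpha D))}\right\}.
$$

(ii) However large $m$ is, $\mathcal A(\alpha)\le\varepsilon$ requires $N\gtrsim Bk/\{\alpha\varepsilon\log(e+k/d)\}$.

(iii) If $\rho\le\varepsilon$ and $N\ge Bk/\{\alpha\varepsilon\Lambda(\varepsilon)\}$, then $\mathcal A(\alpha)\lesssim\varepsilon$.

Fix $B$, $d$ and $\varepsilon$. By (i), every constant approximation factor costs order $k/\log k$ examples, and order $\sqrt k$ examples suffice only if $\alpha$ is at least of order $\sqrt k$. By (ii), the saving in source data that target data provide in [2] does not survive misspecification. By (iii), the numbers of labels and target points needed in the realizable case remain sufficient once enough unlabeled source points are added.

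**Remark 1.** The class in Proposition 4.1 has VC dimension $d$. Conversely, Sauer's lemma shows that our upper bounds apply to a class of VC dimension $v\ge1$ with $d=\lceil v\log_2(ek/v)\rceil$.

## 5. Unbounded density ratios

Theorem 3.2(i) does not require a bounded ratio, so $B$ can be treated as a truncation level. Let $\psi:[2,\infty)\to[0,1]$ be nonincreasing. Define $\mathcal A_\psi(\alpha)$ as in Definition 2.1, with the condition $r\le B$ replaced by
$$
Q(r>t)\le\psi(t)\quad\text{for all }t\ge2.
$$
Let $U(B)$ denote $\rho+\Phi(a/\alpha)$, viewed as a function of $B$.

**Theorem 5.1.** Assume that $k\ge2d$ and $n\le2\max\{k,m\}$. Then, for every $\alpha\ge2$ and every $\psi$,
$$
\mathcal A_\psi(\alpha)\asymp\min\Big\{1,\ \inf_{B\ge2}\big[\psi(B)+U(B)\big]\Big\}.
$$

The constants do not depend on $\psi$, so truncation at a single level is optimal for every tail. For $\psi(t)=e^{-t}$, the sample size in Corollary 4.4(i) holds with $B=\log(1/\varepsilon)$. For $\psi(t)=t^{-\gamma}$, it holds with $B=\varepsilon^{-1/\gamma}$, with constants depending on $\gamma$.

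## 6. Conclusion

We have determined how the difficulty of learning under an unknown covariate shift depends on the error of the best hypothesis and on the permitted approximation factor. The three kinds of data play different roles. Labels and target points must be numerous enough to meet each other. Source covariates are needed to keep a few frequent, badly fitted points from dominating the points where they meet.

Some questions remain. For general VC classes, our bounds differ by the logarithm in Remark 1. The estimator attaining Theorem 4.2 is tuned with knowledge of $\nu$, although those in Theorem 3.2 are not. We have also not determined the rate for unbounded ratios when $\alpha<2$.

# Appendix

## A. Auxiliary lemmas

Throughout, $\Gamma=e^{6L}$.

### A.1. Properties of the weight function

**Lemma A.1.** For $u\ge0$, integers $t\ge0$ and $T\sim\mathrm{Poi}(u)$,
$$
0\le\varphi(u)\le\frac1{1+Lu},\qquad|\varphi^{(t)}(0)|\le\Gamma2^{-t},\qquad\mathbb E\varphi^{(T)}(0)=e^{-u}\varphi(u).
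$$
Consequently, $g(u)=1-e^{-u}\varphi(u)$ satisfies
$$
\tfrac12\min\{u,1\}\le \frac{Lu}{1+Lu}\le g(u)\le1.
$$

*Proof.* With $z=\sqrt{3Lu}$, the upper bound on $\varphi$ reads $1/\sin^2z\ge z^{-2}+1/3$. Before the first positive zero of the sine, this follows from the Laurent series $z^{-2}+1/3+z^2/15+\cdots$, whose coefficients are positive. For $z\ge2$, the right side is below $1$.

Next, $(2t+1)\binom{2t}t\ge4^t$ gives $(2t+2)!\ge2\cdot4^t(t!)^2$. Hence $|\varphi^{(t)}(0)|\le(3L)^t/t!\le e^{6L}2^{-t}$. The formula for the expectation is the Taylor expansion of $\varphi$. ∎

### A.2. Stochastic error analysis

Call a random variable $W$ *$(v,b)$-controlled* if $\log\mathbb Ee^{s(W-\mathbb EW)}\le s^2v$ for $|s|\le1/b$. For independent summands with a common $b$, the parameters $v$ add.

**Lemma A.2.**

(i) If $\mathbb E[W^2e^{|W|/b}]\le v$, then $W$ is $(v,b)$-controlled.

(ii) If $W_1,\dots,W_4$ are $(v_i,b)$-controlled, with any dependence, then their sum is $(4\sum_iv_i,4b)$-controlled.

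(iii) If each $Z(h)$ in (1) is $(V(h),b)$-controlled, then for $0<s\le1/b$,
$$
\mathbb E\tilde R(\hat h)\le\mathrm{opt}+d/s+s\,\mathbb EV(\hat h).
$$

*Proof.* Part (i) follows from $e^z\le1+z+z^2e^{|z|}/2$, and part (ii) from Hölder's inequality.

For (iii), we have $\mathbb E\exp[s\{\tilde R(h)-Z(h)-sV(h)\}]\le1$ for each $h$. Summing over $h$ and applying Jensen's inequality gives
$$
\mathbb E\max_h\{\tilde R(h)-Z(h)-sV(h)\}\le d/s.
$$
If $h^*$ attains $\mathrm{opt}$, then $\mathbb EZ(\hat h)\le\tilde R(h^*)\le\mathrm{opt}$ by Lemma 3.1. ∎

**Lemma A.3.** Let $M\sim\mathrm{Poi}(\mu)$ and $T\sim\mathrm{Poi}(u)$ be independent, with $u>0$ and $\mu\le u$. Given both, let $S\sim\mathrm{Bin}(T,\theta)$. Put $F=S/T$, with $F=0$ if $T=0$, and $W=MF\{1-\varphi^{(T)}(0)\}$. Then $W$ is $(Cv,C\Gamma)$-controlled for a universal $C$, where
$$
v=\min\left\{\Gamma^2\,\mathbb EW,\ \ \theta^2\mu+\frac{\theta\mu^2}u+\frac{\Gamma^2\theta\mu}u\right\}.
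$$

Lemma A.3 is proved in Appendix C.

### A.3. Moment matching

For a finitely supported signed measure $\sigma$ on $(0,\infty)$, let $\|\sigma\|$ be its total variation norm, and let
$$
\chi(\sigma)=\sum_{t\ge0}\left|\int e^{-\lambda}\frac{\lambda^t}{t!}\,d\sigma(\lambda)\right|.
$$

**Lemma A.4.** Let $J\ge2$ be an integer and $0<\lambda_0<1/(20J)$. There is a finitely supported signed measure $\sigma'$ on $I=[1/(20J),J/20]$ such that $\|\sigma'\|\le5$ and $\chi(\delta_{\lambda_0}+\sigma')\le4e^{-J}$.

*Proof.* Let $\mathsf T$ be the Chebyshev polynomial of degree $J$ rescaled to $I$, with extremal points $t_0,\dots,t_J$. Let $c_i$ be the Lagrange basis polynomials for these nodes, evaluated at $\lambda_0$. Put $\sigma'=-\sum_ic_i\delta_{t_i}$. Then $\sigma=\delta_{\lambda_0}+\sigma'$ annihilates all polynomials of degree at most $J$.

Since $\lambda_0$ lies to the left of $I$, the signs of the $c_i$ alternate, as do those of $\mathsf T(t_i)=\pm1$. Therefore
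$$
\sum_i|c_i|=|\mathsf T(\lambda_0)|\le|\mathsf T(0)|=\frac12\left[\Big(\frac{J+1}{J-1}\Big)^J+\Big(\frac{J-1}{J+1}\Big)^J\right]\le5.
$$
Expand $e^{-\lambda}$ in the definition of $\chi(\sigma)$. All terms of total degree at most $J$ vanish, so
$$
\chi(\sigma)\le6\sum_{l>J}\frac{(J/10)^l}{l!}\le6\sum_{l>J}(e/10)^l\le6\sum_{l>J}e^{-l}\le4e^{-J}.\qquad∎
$$

## B. Proofs of main results

### B.1. Proof of Lemma 3.1

The identity $1-\varphi(0)=0$ and Lemma A.1 give
$$
\tilde R(h)=\sum_xq_x\ell_h(x)\omega_x,\qquad \omega_x=\frac{\lambda_x}{u_x}g(u_x)\in[0,1],
$$
with $\omega_x=0$ if $u_x=0$. This proves $0\le\tilde R\le R$.

Suppose that $0<q_x\le Bp_x$. Then $u_x\le\beta\lambda_x$, and hence
$$
\omega_x\ge\frac{L\lambda_x}{1+Lu_x}\ge\frac{L\lambda_x}{1+\beta L\lambda_x}.
$$
It follows that
$$
q_x(1-\beta\omega_x)\le\frac{q_x}{\beta L\lambda_x}\le\frac{2B}{\beta LN_0}.
$$
Now sum $\ell_h(x)q_x(1-\beta\omega_x)$ over $x$. The points with $r(x)>B$ contribute at most $Q(r>B)$, and there are at most $k$ others. ∎

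### B.2. Proof of Theorem 3.2

In part (i), let $\alpha_0\in[2,\alpha]$. In part (ii), set $\alpha_0=\alpha=1$. The values of $\alpha_0$, $N_0$ and $L$ will be fixed in Step 3. Take
$$
m_1=\tfrac18\min\{m,\alpha_0N_0/B\},
$$
with $m_2=m_1$ in (i) and $m_2=0$ in (ii). Then $\mu_x\le u_x$ for all $x$. This is immediate in (i), and follows from $r\le B$ in (ii).

Put $\kappa=\pi m_1$, $\delta=d/\kappa$ and $t=Bk/(\alpha_0N_0)$. Then
$$
\alpha_0\delta=8\max\left\{\frac{\alpha_0dN_0}{nm},\rho_1\right\}=8\max\left\{\frac{\rho_2^2}t,\rho_1\right\}.\tag{2}
$$
The variable $\kappa Z(h)$ is a sum of independent variables of the form in Lemma A.3. Below, $C_1$ is a sufficiently large universal constant and $b=C_1\Gamma/\kappa$.

*Step 1. Part (i).* By the first bound in Lemma A.3, $Z(h)$ is $(C_1\Gamma^2\tilde R(h)/\kappa,\,b)$-controlled. Lemma A.2(iii) with $s=\kappa/(4C_1\Gamma^2)$ gives
$$
\tfrac34\mathbb E\tilde R(\hat h)\le\mathrm{opt}+4C_1\Gamma^2\delta.
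$$
Since $1+2Bm_2/N_0\le1+\alpha_0/4\le3\alpha_0/4$, Lemma 3.1 applies with $\beta=3\alpha_0/4$. Thus
$$
\mathbb ER(\hat h)\le\alpha\cdot\mathrm{opt}+Q(r>B)+C\{t/L+\Gamma^2\alpha_0\delta\}.\tag{3}
$$

*Step 2. Part (ii).* Here $u_x=\lambda_x$, $\theta_x(h)=\pi\ell_h(x)$ and $q_x/(\pi\lambda_x)\le2B/n$. Hence
$$
\frac1{\kappa^2}\sum_x\left(\theta_x^2\mu_x+\frac{\theta_x\mu_x^2}{u_x}+\frac{\Gamma^2\theta_x\mu_x}{u_x}\right)\le\Big(\frac1{m_1}+\frac{2B}n\Big)R(h)+\frac{2\Gamma^2Bk}{nm_1}.
$$
Let $\zeta=\rho_1+d/m$. We have $d/m_1\le8\zeta$ and $Bkd/(nm_1)=t\delta$. By the second bound in Lemma A.3, $Z(h)$ is $(V(h),b)$-controlled with
$$
V(h)=C_1\{\zeta R(h)+\Gamma^2t\delta\}/d.
$$

Write $\Delta=\mathbb ER(\hat h)-\mathrm{opt}\ge0$. Lemma A.2(iii) and Lemma 3.1 with $\beta=1$ yield
$$
\Delta\le\frac{2t}L+\frac ds+\frac{C_1s}d\{\zeta\Delta+\zeta\,\mathrm{opt}+\Gamma^2t\delta\}.
$$
For $s\le s_0=\min\{1/b,\ d/(2C_1\zeta)\}$, the term containing $\Delta$ on the right is at most $\Delta/2$. For any $v\ge0$, the infimum of $d/s+sv$ over $0<s\le s_0$ is at most $d/s_0+2\sqrt{dv}$. Therefore
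$$
\Delta\lesssim\frac tL+\Gamma\delta+\Gamma\sqrt{t\delta}+\zeta+\sqrt{\zeta\,\mathrm{opt}}\lesssim\frac tL+L\Gamma^2\delta+\zeta+\sqrt{\zeta\,\mathrm{opt}}.\tag{4}
$$

*Step 3. Choice of parameters.* Since $L\Gamma^2\le e^{13L}$, by (3) and (4) it suffices to arrange that
$$
t/L+e^{13L}\alpha_0\delta\lesssim\Phi(a/\alpha)+\rho+d/m.\tag{5}
$$
Whenever $t\ge\rho$, take $L=1+\frac1{26}\log(t/\rho)\asymp\Lambda(t)$. By (2), $\alpha_0\delta\le8\rho$. The left side of (5) is then at most a constant times $t/\Lambda(t)+\sqrt{t\rho}\lesssim\Phi(t)$.

If $a/\alpha\ge\rho$, take $\alpha_0=\alpha$ and $N_0=N$, so that $t=a/\alpha$. Otherwise, decrease $\alpha_0$ and $N_0$ continuously within their ranges until $t=\rho$, and use $\Phi(\rho)\le\rho$.

It may happen that $t<\rho$ even at the smallest values, where $\alpha_0\le2$ and $N_0=n$. In that case take those values and $L=1$. Then (2) gives $\alpha_0\delta\lesssim d/m+\rho_1$, so (5) holds again. ∎

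### B.3. Proof of Proposition 4.1

The constant $c_0$ is taken small enough for the numerical inequalities below.

*Step 1. A random task.* Choose a point $x_0$ and $d$ disjoint blocks of $\lfloor(k-1)/d\rfloor$ other points. The blocks contain $K\ge k-d\ge k/2$ points in total. Any remaining points get no mass. Let $\mathcal H$ consist of the functions $h_\vartheta$, $\vartheta\in\{-1,1\}^d$, that equal $\vartheta_j$ on block $j$ and $1$ elsewhere. In this proof, put
$$
q=\frac wK,\qquad p=\frac{2q}B,\qquad N'=10(n+N),\qquad\pi=\frac n{n+N},\qquad\lambda_0=N'p.
$$
Then $\lambda_0\le80w/a$ and $\pi\lambda_0=20nq/B\le40wn/(Bk)$.

In case (a), let $\sigma=\delta_{\lambda_0}$ and $\xi=0$. In case (b), let $J=\lceil12\Lambda(w)\rceil$ and $\xi=100J\lambda_0\lesssim w\Lambda(w)/a$. Then $\xi\le1/10$, so Lemma A.4 applies, and we let $\sigma=\delta_{\lambda_0}+\sigma'$. In both cases $\pi\lambda_0\le1/10$.

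Define $d\tau(\lambda)=(\lambda_0/\lambda)\,d\sigma(\lambda)$, so that $1\le\|\tau\|\le1+\xi$. Independently at each block point $x$, draw $\lambda_x$ from $|\tau|/\|\tau\|$, and let $z_x$ be the sign of $\tau$ at $\lambda_x$. Then
$$
\lambda_x\ge\lambda_0,\qquad\mathbb P(\lambda_x=\lambda_0)\ge\frac1{1+\xi},\qquad\mathbb P(z_x=-1)\le\xi,\qquad\mathbb E\lambda_x\le6\lambda_0.\tag{6}
$$

Draw independent fair signs $\vartheta_j$ and $\varsigma_x$. For $x$ in block $j$, define the label and two unnormalized masses by
$$
f(x)=\varsigma_xz_x,\qquad\bar p_x=\lambda_x/N',\qquad\bar q_x=q\,\mathbf 1\{\varsigma_x=\vartheta_j\}.
$$
Set $f(x_0)=1$ and $\bar p_{x_0}=\bar q_{x_0}=1$. Normalizing $\bar p$ and $\bar q$ gives $P$ and $Q$.

Generate labeled source, unlabeled source and target points as independent Poisson processes with intensities $10n\bar p$, $10N\bar p$ and $10m\bar q$. The total source count at a block point $x$ is $\mathrm{Poi}(\lambda_x)$, and each of these points is labeled with probability $\pi$.

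Let $\Omega$ be the event that the three processes contain at least $n$, $N$ and $m$ points. For integers $l\ge1$, we have $\mathbb P(\mathrm{Poi}(10l)\le l)\le(10e^{-9})^l$. Hence $\mathbb P(\Omega^c)\le1/100$ for every task.

On $\Omega$, order each sample randomly and give the learner the required numbers of points. Given the task and $\Omega$, its input has the distribution specified in Section 2.1. Off $\Omega$, let $\hat h\equiv1$.

*Step 2. The data at one point.* Let $\mathsf S_\pm$ be the law of the source data at $x$ given $\varsigma_x=\pm1$. Outcomes without a label have the same probability under both laws.

Consider an outcome with $t$ points, of which $i\ge1$ are labeled, and a specified label. Its two probabilities differ in absolute value by
$$
\binom ti\pi^i(1-\pi)^{t-i}\,\frac1{\|\tau\|}\left|\int e^{-\lambda}\frac{\lambda^t}{t!}\,d\tau(\lambda)\right|.
$$
Sum over the two labels, $i$ and $t$, and use $1-(1-\pi)^t\le\pi t$. This gives
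$$
\mathrm{TV}(\mathsf S_+,\mathsf S_-)\le\pi\lambda_0\chi(\sigma).
$$

Given $\vartheta_j$, the target count and the source data at a point of block $j$ have joint law
$$
\tfrac12\mathrm{Poi}(10mq)\otimes\mathsf S_{\vartheta_j}+\tfrac12\delta_0\otimes\mathsf S_{-\vartheta_j}.
$$
The difference between the laws for $\vartheta_j=\pm1$ is $\frac12\{\mathrm{Poi}(10mq)-\delta_0\}\otimes(\mathsf S_+-\mathsf S_-)$. Their total variation distance is therefore at most $\min\{1,10mq\}\,\pi\lambda_0\chi(\sigma)$.

*Step 3. The data in one block.* Given $\vartheta$, the data at different points are independent. Summing the last bound over the $K/d$ points of a block gives at most
$$
20\chi(\sigma)\min\left\{\frac w{\rho_1},\frac{20w^2}{\rho_2^2}\right\}\le1600\,\chi(\sigma)\,\frac w\rho\Big(1+\frac w\rho\Big)\le\frac12.\tag{7}
$$
The first inequality uses $\max\{\rho_1,\rho_2\}\ge\rho/2$. The second holds in case (a) because $\chi(\sigma)=1$ and $w\le c_0\rho$. In case (b), the middle expression is at most $6400e^{-J+2\Lambda(w)}\le6400e^{-10}<1/2$.

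*Step 4. The average error.* For $x$ in block $j$, let $A_x$ be the event that $\varsigma_x=\vartheta_j$, $\lambda_x=\lambda_0$, and no labeled example falls at $x$. This event is independent of $\vartheta$, and
$$
\mathbb P(A_x)\ge\frac{e^{-\pi\lambda_0}}{2(1+\xi)}\ge\frac25.
$$
On $A_x$, we have $f(x)=\vartheta_j$ and $\bar q_x=q$.

Given $A_x$, the data at $x$ and the data outside block $j$ are independent of $\vartheta_j$ and of the rest of the block. The rest of the block has the law considered in Step 3. By (7) and the two-point testing bound, $\mathbb P(\hat h(x)\ne\vartheta_j\mid A_x)\ge1/4$. Thus
$$
G=\sum_{x\ne x_0}\bar q_x\mathbf 1\{\hat h(x)\ne f(x)\}\in[0,w]
$$
satisfies $\mathbb EG\ge w/10$.

*Step 5. Selection of a task.* Call a task *good* if
$$
\sum_{x\ne x_0}\bar p_x\le1\qquad\text{and}\qquad\sum_{x\ne x_0}\bar q_x\mathbf 1\{z_x=-1\}\le100w\xi.
$$
By (6), the two sums have means at most $6Kp\le6w$ and $w\xi$. By Markov's inequality, each condition fails with probability at most $1/100$. Hence
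$$
\mathbb E[G\,\mathbf 1_{\rm good}\mathbf 1_\Omega]\ge w/10-3w/100\ge w/20.
$$
The total mass of $\bar q$ lies in $[1,2]$, so $R(\hat h)\ge G/2$. Some good task therefore has $\mathbb ER(\hat h)\ge w/40$.

For a good task, $r\le2\bar q/\bar p$. This is at most $2$ at $x_0$ and at most $B$ on the blocks, whose target mass is at most $w$. Finally, $\mathrm{opt}\le R(h_\vartheta)\le100w\xi$, which gives both claims about $\mathrm{opt}$. ∎

### B.4. Proofs of Theorems 4.2 and 4.3

We first record the consequences of assumption (ii). If $n\le Bm$, then $d/m\le\rho_1$ and $\rho\le2Bk/n$. If $n\le Bk$, then $\sqrt{d/m}\le\rho_2$ and $Bk/n\ge1$. In either case,
$$
\min\{1,\rho\}\le\frac{2Bk}n,\tag{8}
$$
and, when $\rho\le1$,
$$
\frac dm\le\rho,\qquad \sqrt{\frac{\nu d}m}\le\rho+\sqrt{\nu\rho_1}.\tag{9}
$$

*Upper bounds.* Both minimax quantities are at most $1$, so we may assume $\rho\le1$. The upper bound in Theorem 4.3 follows from Theorem 3.2(i) and (9).

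For Theorem 4.2, let $\Psi=\min\{a/\Lambda_\nu,\sqrt{\nu a/\Lambda_\nu}\}$. We use (9) in each of three cases.

- If $a/\Lambda_\nu\le4\nu$, then $\Phi(a)\le a/\Lambda_\nu\le2\Psi$. Apply Theorem 3.2(ii).
- If $a/\Lambda_\nu>4\nu>0$, apply Theorem 3.2(i) with $\alpha=\sqrt{a/(\nu\Lambda_\nu)}>2$. Then $\alpha\nu=\Psi$. Also $a/\alpha=\sqrt{\nu a\Lambda_\nu}\ge\sqrt{\nu a}$, so $\Lambda(a/\alpha)\ge\Lambda_\nu$ and $\Phi(a/\alpha)\le\Psi$.
- If $\nu=0$, apply Theorem 3.2(i) with $\alpha=\max\{2,a/\rho\}$.

*Lower bounds.* Let $c\in(0,1)$ be a sufficiently small universal constant. It suffices to bound each term separately.

By (8), Proposition 4.1(a) applies with $w=c\min\{1,\rho\}$. Both minimax quantities are therefore at least $w/40$.

For Theorem 4.3, take $w=c\min\{1,\Phi(a/\alpha)\}$. Then $w\le a/\alpha$, so $w\Lambda(w)/a\le c/\alpha$. Proposition 4.1(b) gives a task with $\alpha\cdot\mathrm{opt}\le C_0cw\le w/80$. Hence $\mathcal A(\alpha)\ge w/80$.

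For Theorem 4.2 with $\nu>0$, take $w=c\min\{1,\Psi\}$. Then $\Lambda(w)\le\Lambda_\nu$, and Proposition 4.1(b) gives a task with
$$
\mathrm{opt}\le C_0\min\{c^2\nu,cw\}\le\min\{\nu,w/80\}.
$$
Hence $\mathcal E(\nu)\ge w/80$.

It remains to obtain the term $\sqrt{\nu\rho_1}$ when $\nu\ge\rho_1$. Choose one point $x_j$ in each block, with target mass $\nu/d$ and source mass $\nu/(Bd)$. Put the remaining mass on $x_0$, with label $1$. Let
$$
\mathbb P(Y=\vartheta_j\mid X=x_j)=\frac{1+\gamma}2,\qquad\gamma=\frac14\sqrt{\rho_1/\nu}.
$$
Then $r\le B$, $\mathrm{opt}\le\nu$, and $h_\vartheta$ is a Bayes classifier. Each wrong sign adds $\nu\gamma/d$ to the excess risk.

Changing one $\vartheta_j$ changes the law of the data by Kullback–Leibler divergence at most $3\gamma^2n\nu/(Bd)=3/16$. By Pinsker's inequality, the total variation distance is below $1/2$. Averaging over $\vartheta$ gives excess risk at least $\nu\gamma/4=\sqrt{\nu\rho_1}/16$. ∎

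### B.5. Proof of Corollary 4.4

Each part follows from Theorem 4.3. For (i), if $n=N=m$, then $\rho=D/n$ and $a/(\alpha\rho)=Bk/(\alpha D)$. For (ii), use $a/(\alpha\rho)\le a/\rho_1\le k/d$. For (iii), note that $\Phi(a/\alpha)\le\Phi(\varepsilon\Lambda(\varepsilon))\le\varepsilon$. ∎

### B.6. Proof of Theorem 5.1

The assumptions of Theorem 4.3 hold for every $B\ge2$. The upper bound follows from Theorem 3.2(i) and (9) by optimizing over $B$.

For the lower bound, note that doubling $B$ doubles $a$, at most doubles $\rho$, and does not decrease $a/\rho$. Hence $U(2B)\le2U(B)$. Also $U(B)\to\infty$ as $B\to\infty$. Let $B^*$ be the first of $2,4,8,\dots$ with $\psi(B^*)\le U(B^*)$. The infimum in the theorem is at most $2U(B^*)$.

If $B^*=2$, apply Theorem 4.3, since all tasks with $r\le2$ satisfy the tail condition.

Otherwise put $B=B^*/2$, so that $\psi(B)>U(B)\ge U(B^*)/2$. The tasks used in the lower bound of Theorem 4.3 satisfy $r\le B$ and $Q(r>2)\le w\le U(B)$. Thus $Q(r>t)\le\psi(B)\le\psi(t)$ for $2\le t<B$, and $Q(r>t)=0$ for $t\ge B$. These tasks satisfy the tail condition, so
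$$
\mathcal A_\psi(\alpha)\gtrsim\min\{1,U(B)\}\gtrsim\min\{1,U(B^*)\}.\qquad∎
$$

## C. Proof of Lemma A.3

For $c\ge0$,
$$
\mathbb E[M^2e^{cM}]=\mu e^c(1+\mu e^c)\exp\{\mu(e^c-1)\}.
$$
Apply this with $c=1/20$. Apply it also with $c=11/20$, after using $\mathbf 1\{M>8\mu\}\le e^{M/2-4\mu}$. Since $\mu\le u$, we obtain
$$
\mathbb E[M^2e^{M/20}]\lesssim\mu e^{u/16},\qquad\mathbb E[M^2e^{M/20}\mathbf 1\{M>8\mu\}]\lesssim\mu.\tag{10}
$$
We will also use $0\le F\le1$ and $\mathbb E[F\mid M,T]=\theta\mathbf 1\{T\ge1\}$. By Lemma A.1,
$$
\mathbb EW=\theta\mu g(u)\ge\tfrac12\theta\mu\min\{u,1\}.\tag{11}
$$

*Step 1. The case $u\le1$.* Since $|W|\le2\Gamma MF$, (10) gives
$$
\mathbb E[W^2e^{|W|/(40\Gamma)}]\le4\Gamma^2\,\mathbb E[M^2e^{M/20}]\,\mathbb EF\lesssim\Gamma^2\theta\mu u.
$$
By (11) and $u\le1/u$, this is at most a constant times $v$. Now apply Lemma A.2(i).

*Step 2. A decomposition for $u>1$.* Let $A=\{T\ge u/2,\ M\le8\mu\}$. Write $W=W_1+W_2+W_3+W_4$, where
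$$
W_1=\theta M,\qquad W_2=M(F-\theta)\mathbf 1_A,\qquad W_3=M(F-\theta)\mathbf 1_{A^c},\qquad W_4=-MF\varphi^{(T)}(0).
$$

*Step 3. The main terms.* For $|s|\le1$,
$$
\log\mathbb Ee^{s(W_1-\mathbb EW_1)}=\mu(e^{s\theta}-1-s\theta)\le s^2\theta^2\mu.
$$

On $A$, we have $T\ge1$ and $M/T\le16\mu/u\le16$. The variable $W_2$ is centered given $(M,T)$. For $|s|\le1/16$, the binomial moment generating function gives, on $A$,
$$
\mathbb E[e^{sW_2}\mid M,T]\le\exp(s^2\theta M^2/T)\le e^{yM},\qquad y=16s^2\theta\mu/u\le1.
$$
The final bound also holds off $A$. Since $\mathbb Ee^{yM}\le e^{2y\mu}$, the variable $W_2$ is $(32\theta\mu^2/u,16)$-controlled.

*Step 4. The remainder terms.* We have $|W_3|\le M$ and $\mathbb E[(F-\theta)^2\mid M,T]\le2\theta/(T+1)$. Moreover, $\mathbb P(T<u/2)\le e^{-u/8}$ and $\mathbb E(T+1)^{-1}\le1/u$. Splitting $A^c$ into its two cases and using (10),
$$
\mathbb E[W_3^2e^{|W_3|/20}]\lesssim\theta\mu\,(e^{-u/16}+1/u)\lesssim\theta\mu/u.
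$$

By Lemma A.1, $|W_4|\le\Gamma M$ and $W_4^2\le\Gamma^2M^2F4^{-T}$. Since $\mathbb E4^{-T}=e^{-3u/4}$,
$$
\mathbb E[W_4^2e^{|W_4|/(20\Gamma)}]\lesssim\Gamma^2\theta\mu\,e^{u/16-3u/4}\lesssim\Gamma^2\theta\mu/u.
$$

*Step 5. Conclusion.* Parts (i) and (ii) of Lemma A.2 show that $W$ is $(Cv',C\Gamma)$-controlled, with
$$
v'=\theta^2\mu+\theta\mu^2/u+\Gamma^2\theta\mu/u.
$$
As $\mu\le u$ and $u>1$, (11) gives $v'\le3\Gamma^2\theta\mu\le6\Gamma^2\mathbb EW$. Hence $v'\le6v$. ∎

## References

[1] Ben-David, S., Blitzer, J., Crammer, K., Kulesza, A., Pereira, F. and Vaughan, J. W. (2010). A theory of learning from different domains. *Mach. Learn.* **79**.

[2] Ben-David, S. and Urner, R. (2012). On the hardness of domain adaptation and the utility of unlabeled target samples. In *Algorithmic Learning Theory*.

[3] Ben-David, S. and Urner, R. (2014). Domain adaptation: can quantity compensate for quality? *Ann. Math. Artif. Intell.* **70**.

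[4] Canonne, C. L., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. In *Conference on Learning Theory*.

[5] Cortes, C., Mansour, Y. and Mohri, M. (2010). Learning bounds for importance weighting. In *Advances in Neural Information Processing Systems*.

[6] Cortes, C., Mohri, M., Riley, M. and Rostamizadeh, A. (2008). Sample selection bias correction theory. In *Algorithmic Learning Theory*.

[7] Foster, D. J. and Syrgkanis, V. (2023). Orthogonal statistical learning. *Ann. Statist.* **51**.

[8] Hanneke, S. and Kpotufe, S. (2019). On the value of target data in transfer learning. In *Advances in Neural Information Processing Systems*.

[9] Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory* **61**.

[10] Ma, C., Zhu, B., Jiao, J. and Wainwright, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inform. Theory* **68**.

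[11] Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA* **113**.

[12] Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. *J. Statist. Plann. Inference* **90**.

[13] Tan, J. and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

[14] Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* **62**.

[15] Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* **47**.

[16] Xu, S., Yu, Z. and Huang, J. (2025). Estimating unbounded density ratios: Applications in error control under covariate shift. arXiv:2504.01031.

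[17] Yamada, M., Suzuki, T., Kanamori, T., Hachiya, H. and Sugiyama, M. (2013). Relative density-ratio estimation for robust distribution comparison. *Neural Comput.* **25**.

[18] Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
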